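# Online Multi-Agent Path Finding Without Rerouting: A Polylogarithmic Competitive Ratio for Makespan on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In online Multi-Agent Path Finding (MAPF), agents are revealed over time, may wait outside a known graph, and leave it at their goals. Ma (2021) proved that every rational algorithm that does not reroute has a competitive ratio linear in the number of agents. We show that, for makespan, this barrier comes from rationality. On every $n$-vertex graph of bounded degree, including every connected 2D or 3D grid with obstacles, a deterministic algorithm that plans for one agent at a time and never changes a path is $\mathcal O(\log^5 n)$-competitive. The guarantee holds for the $k$-th earliest arrival time for all $k$ simultaneously. The planning time is polynomial in $n$, the number of agents, and the elapsed time. The algorithm sells seats on a collision-free timetable that depends only on the graph. We also show that every algorithm that does not reroute, even a randomized one, has makespan ratio $\Omega(\log n)$ on obstacle-free grids, whereas rerouting and unlimited computation give ratio 2.

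## 1 Introduction

Online MAPF (Švancara et al. 2019) asks for collision-free paths for agents that keep arriving at a shared region, such as the crossing area of a warehouse. One way to run such a system is by reservation. Each agent receives a complete timed path when it is revealed, and all later agents must avoid that path.

The competitive analysis of Ma (2021) suggests that reservation has little to offer in the worst case. Ma calls an algorithm *rational* if its current plan always meets certain bounds that are met by routing the agents one after another. Without rerouting, every rational algorithm has competitive ratio $\Theta(m)$ for $m$ agents. The lower bound holds on a line with $m+1$ vertices, even if each group of new agents is planned optimally. Ma observed that an irrational algorithm can win on a particular input by imitating the offline optimum, but that this imitation needs knowledge of the future.

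We show that, on bounded-degree graphs, an irrational algorithm comes within a polylogarithmic factor of the optimal makespan on every input, with no such knowledge.

### 1.1 Related Work

**Offline and Online MAPF:** Constant-factor approximations for makespan are known on obstacle-free grids (Demaine et al. 2019). For agents that enter and leave the graph, Bentert et al. (2026) study the parameterized complexity of beating sequential routing offline. To our knowledge, the $\mathcal O(m)$ bound of Ma (2021) was the best competitive ratio known without rerouting, even on grids with obstacles.

**Packet Routing:** Packets with buffers can be scheduled in time linear in congestion plus dilation (Leighton, Maggs, and Rao 1994). The closest precursor of our construction is due to Busch, Magdon-Ismail, and Mavronicolas (2007), who emulate buffers by circulating packets in parts of the network. They consider batches of packets that can pass each other on a link. Our agents cannot pass each other in a corridor, and their paths must be fixed before later agents are known.

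**Techniques:** Exponential tolls come from online circuit routing (Awerbuch, Azar, and Plotkin 1993; Aspnes et al. 1997), and online path packing has been applied to space-time graphs with buffers (Even and Medina 2014). We also adapt the decomposition into triconnected components (Hopcroft and Tarjan 1973), the reordering of pebbles at branch vertices (Kornhauser, Miller, and Spirakis 1984), and the doubling scheme for tape simulation of Hennie and Stearns (1966).

### 1.2 Assumptions and Contributions

We use the model of Ma (2021). Our main upper bound assumes that the maximum degree is at most a constant $\Delta\ge3$. The hidden constants depend on $\Delta$ and are large.

First, we construct a timetable that can carry, with polylogarithmic slowdown, any demand that an offline solution can carry. The graph need not have parking places, spare lanes, or short corridors.

Second, we use the timetable in an algorithm, TOLL, that is $\mathcal O(\log^5 n)$-competitive for makespan. If its agents move $\mathcal O(\log^5 n)$ times faster than those of the optimum, a variant is 4-competitive for the maximum service time.

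Third, we separate rerouting from non-rerouting for all algorithms, rational or not. Table 1 lists the bounds.

| Makespan ratio | No rerouting, rational | No rerouting, best algorithm | Rerouting, best algorithm |
|---|---|---|---|
| upper | $\mathcal O(m)$ (Ma 2021) | $\mathcal O(\log^5 n)$, bounded degree [Cor. 7] | 2, unlimited computation [Obs. 17] |
| lower (on 2D grids) | $\Omega(m)$ and $\Omega(n)$ (Ma 2021) | $\Omega(\log n)$ [Thm. 16] | not studied here |

*Table 1: Competitive ratios for makespan.*

## 2 Online Multi-Agent Path Finding

A connected undirected graph $G$ with $n\geq2$ vertices is known in advance. Agent $a_i$ has a start vertex $s_i$, a goal vertex $g_i\ne s_i$, and an integer release time $r_i\ge0$ at which it is revealed. It enters the graph at $s_i$ at a chosen time no earlier than $r_i$. In each step it waits or crosses an edge. It is removed when it first reaches $g_i$, at its *arrival time* $t_i^{(g)}$.

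Two agents in the graph may not occupy the same vertex or cross an edge in opposite directions at the same time. An agent may move to a vertex that another agent is leaving. The *makespan* is $\max_i t_i^{(g)}$, the *service time* of $a_i$ is $t_i^{(g)}-r_i$, and the *flowtime* is the sum of the service times.

An algorithm in **PLAN-NEW** fixes the entire path of each agent at its release time. An algorithm in **PLAN-NEW-SINGLE** does so for one agent at a time. An algorithm in **PLAN-ALL** may also revise the future parts of earlier paths. An algorithm is *$\alpha$-competitive* if its (expected) cost on every input is at most $\alpha$ times the optimal offline cost plus a constant. Our upper bounds need no additive constant.

**Definition 1 (Light Set).** A set of agents is *$T$-light* if each agent has a simple *reference path* from its start to its goal with at most $T$ edges, such that every vertex lies on at most $\Delta T$ reference paths.

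**Observation 2.** *In any solution, the agents that start and arrive within an interval $[t,t+T]$ form a $T$-light set.*

*Reason.* Each edge is crossed by at most one agent per step, so each vertex is visited by at most $\Delta T$ of these agents. Remove waits and cycles from their paths. ∎

## 3 Timetables and TOLL

**Definition 3 (Timetable).** A *timetable* with $L$ seats and duration $D$ has a set of *trips*, each with $L$ *seats*. For each start and goal it has a set of *itineraries*, which are sequences of distinct trips. An itinerary and one seat on each of its trips determine a path from the start to the goal within time steps $0,\dots,D-1$. Paths with no seat in common must be collision-free.

The timetable *serves* a set of agents if each agent has a probability distribution over its itineraries such that every trip is used by at most one agent in expectation.

**Theorem 4.** *There is an integer $C=C(\Delta)$ such that, for every connected graph of maximum degree at most $\Delta$ and all integers $L\ge\log_2n$ and $T\ge1$, one timetable with $L$ seats and duration $D=CL^5T$ serves every $T$-light set. It has at most $nD$ trips. If $L=\mathcal O(\log n)$, then the timetable, a cheapest itinerary under given nonnegative trip prices, and the resulting path can be computed in time polynomial in $n$ and $T$.*

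We prove Theorem 4 in Section 4. To define TOLL, write $\beta=CL^5+1$ and take the least integer $L\ge\log_2n$ with $(3/2)^L\ge\beta n^2$. Then $L=\mathcal O(\log n)$ and $\beta=\mathcal O(\log^5n)$.

For $T=1,2,4,\dots$, *phase $T$* occupies the time steps in $[\beta T,2\beta T)$. It consists of the timetable of Theorem 4, followed by $\lfloor T/n\rfloor$ *private windows* of $n$ steps each. A trip with $x$ seats taken has *toll* $(3/2)^{x-L}$. The toll of an itinerary is the sum of the tolls of its trips.

> **Algorithm 1: TOLL**, run for agent $a_i$ at time $r_i$.
>
> Offer the agent to the phases $T\ge r_i$ in increasing order until one accepts it.
>
> 1. If its cheapest itinerary in the phase has toll less than 1, accept it and give it a free seat on each trip of that itinerary.
> 2. Otherwise, if the phase has an unused private window, accept it and route it there along a shortest path.
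> 3. Otherwise, the phase rejects it.

A full trip has toll 1, so step 1 always finds free seats. The paths are therefore collision-free. Any phase with $T\ge in$ has a private window left for $a_i$. Thus TOLL is in PLAN-NEW-SINGLE and plans for $a_i$ in time polynomial in $n$, $i$, and $r_i$.

### 3.1 Competitive Ratio Upper Bounds

**Lemma 5.** *If the agents offered to phase $T$ include a $T$-light set $A$, then the phase accepts at least $|A|$ agents.*

*Proof.* Let $b$ be the number of offered agents outside $A$. Let $f$ be the number of offered agents not accepted in step 1. Let $P$ be the sum of the tolls of the chosen itineraries, each taken at the time of choice.

The tolls of all trips initially sum to at most $n\beta T(2/3)^L\le T/n$. Choosing an itinerary raises this sum by half the toll of the itinerary. The final sum is thus $\Phi\le T/n+P/2$.

Charge each offered agent the minimum of 1 and the toll of its cheapest itinerary when it is offered. The charges total $P+f$. Tolls never decrease, so an agent in $A$ is charged at most the expected final toll of its random itinerary from Definition 3. These expectations sum to at most $\Phi$. Hence
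$$P+f\le b+T/n+P/2,$$
and $f\le b+\lfloor T/n\rfloor$. After the private windows are used, at most $b$ agents are rejected. ∎

**Theorem 6.** *On graphs of bounded degree, for every input and every $k$, the $k$-th earliest arrival time under TOLL is at most $4\beta=\mathcal O(\log^5n)$ times the $k$-th earliest arrival time in any solution.*

*Proof.* Let $t\ge1$ be the latter time, and let $T<2t$ be the least power of two with $T\ge t$. The set $A$ of agents that arrive by time $T$ in that solution is $T$-light, and $|A|\ge k$. Each agent in $A$ has release time at most $T$, so it is either accepted by an earlier phase or offered to phase $T$. Apply Lemma 5 to those that are offered. The phases up to $T$ then accept at least $|A|$ agents, all of which arrive before $2\beta T<4\beta t$. ∎

**Corollary 7.** *On graphs of bounded degree, TOLL is $\mathcal O(\log^5n)$-competitive for makespan and for the sum of arrival times. If all release times are zero, it is a polynomial-time $\mathcal O(\log^5n)$-approximation for makespan and flowtime simultaneously.*

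For a long-running system, the service times matter more than the makespan. We can bound their maximum if the agents have *speed* $2\beta$, meaning that they take $2\beta$ steps per unit of time.

**Corollary 8.** *On graphs of bounded degree, an algorithm in PLAN-NEW-SINGLE with speed $2\beta$ has maximum service time at most $4F$, where $F$ is the optimal maximum service time at unit speed.*

*Proof.* Start with $T=2$ and divide time into intervals of length $T/2$. Offer the agents released in an interval to a fresh copy of phase $T$, which runs during the next interval. An accepted agent has service time at most $T$.

If an agent is rejected at time $t$, double $T$, restart the intervals at $t$, and offer the agent again. All copies already in use end by the start of the first new copy.

If $T\ge2F$, the agents released in one interval are $T$-light by Observation 2, so Lemma 5 shows that none is rejected. Hence $T<4F$ throughout. ∎

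## 4 Constructing Timetables

We fix a collision-free motion of imaginary *tokens*. An agent that holds a seat moves with the corresponding token, and it changes seats by stepping to an adjacent token. Tokens move in the same way whether or not they carry agents, so new reservations do not affect old ones.

The difficulty is two-way traffic in long corridors. We show that a subdivided 3-connected graph has enough room near the ends of its corridors for opposing convoys to pass, with at most one exceptional corridor. We reduce general graphs to this case by recursion. Agents reach the 3-connected part along trees that are used in one direction only.

### 4.1 Tokens and Tripods

A *motion* of tokens obeys the collision rules for agents. The reverse of a motion is also a motion. A *$(q_1,q_2,q_3)$-tripod* consists of a center vertex and three disjoint connected *arms* with $q_1$, $q_2$, and $q_3$ vertices. Each arm is adjacent to the center and does not contain it. Arms can be shrunk to any smaller positive size.

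A rooted tree can serve as a *stack*. To *push* a token from an outside neighbor of the root, take the first free vertex in breadth-first order and advance all tokens on the path to it. This takes one step. Starting from an empty tree, $j$ pushes fill its first $j$ vertices. Reversing the last push *pops* the token pushed last.

**Lemma 9.** *Let $k$ tokens occupy distinct vertices of a connected graph $Y$.*

*(a) If $Y$ contains a $(k,k,k)$-tripod, the tokens can be moved to any prescribed distinct vertices in $\mathcal O(|Y|+k\log k)$ steps.*

*(b) If $Y$ contains a $(k,k,1)$-tripod, there is a motion of $\mathcal O(k|Y|)$ steps that returns every token to its place. During it, every token visits every vertex, and every two tokens stand still on adjacent vertices for one step.*

The proof is in the appendix. We also need a standard partition of trees.

**Observation 10.** *A tree of maximum degree at most $\Delta$, with vertex weights in $[0,w']$ and total weight at least $w>0$, can be partitioned into subtrees of weight between $w$ and $(\Delta+1)w+w'$.*

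*Reason.* Root the tree and repeatedly cut off a lowest subtree of weight at least $w$. Add the remainder to the last subtree cut off. ∎

### 4.2 Regions and Cores

The *neighbors* $N(S)$ of a vertex set $S$ are the vertices outside $S$ that are adjacent to it.

**Lemma 11.** *Every connected graph $X$ has a nonempty vertex set $Z$ such that each component of $X-Z$ has at most $2|X|/3$ vertices. If $|Z|\ge4$, then in addition:*

1. *Each component of $X-Z$ has at most two neighbors.*
2. *The multigraph obtained from $X[Z]$ by adding, for each component with two neighbors, an edge between them is 3-connected.*

*Proof.* If deleting one or two vertices leaves only components of size at most $2|X|/3$, let $Z$ consist of them. Otherwise, deleting at most two vertices always leaves a component larger than $2|X|/3$. A connected set with at most two neighbors is then either larger than $2|X|/3$ or smaller than $|X|/3$. In the second case, call it a *piece*.

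Suppose that two distinct maximal pieces $S$ and $S'$ intersect or are adjacent. Each contains a neighbor of the other, so $S\cup S'$ has at most two neighbors. Its size is less than $2|X|/3$, so it is a piece, which contradicts maximality.

Let $Z$ be the set of vertices in no piece. The maximal pieces are exactly the components of $X-Z$, and $Z\neq\emptyset$ because $X$ is connected. Delete at most two vertices of $Z$. All remaining components except the largest are pieces, so the rest of $Z$ lies in the largest one. Paths in this component give paths in the multigraph. ∎

Apply Lemma 11 to $G$ and recursively to the components. The resulting graphs $X$ are the *regions*. The recursion has depth $\mathcal O(L)$, and regions of equal depth are disjoint. Every path of $G$ lies in a unique region whose set $Z$ it meets.

Put $K=20(\Delta+1)$ and $\rho=\gamma L$, where the integer constant $\gamma\ge2$ is fixed in Section 4.4. A region is *large* if $|Z|>K\rho$ and *small* otherwise.

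The *core* $H$ of a large region is a subdivision of the multigraph of Lemma 11. It consists of $X[Z]$ and, for each component of $X-Z$ with two neighbors, a shortest path between them through that component. We call the vertices of $Z$ *junctions* and the paths that represent multigraph edges *corridors*. Corridor $e$ has $\ell_e\geq0$ inner vertices. One corridor with maximum $\ell_e$ is *closed*, and all others are *open*.

### 4.3 Yards and Cells

Fix a core $H$. For an integer $q\ge1$, obtain $H_q$ by cutting every corridor with $\ell_e\ge2q$, keeping only its first $q$ inner vertices at each end. These pendant paths are the *stubs* of $H_q$. Three stubs and a tree connecting their junctions contain a $(q,q,q)$-tripod, centered at the median of the three junctions.

The constants hidden in the next two lemmas do not depend on $\gamma$.

**Lemma 12.** *The graph $H_q$ contains vertex-disjoint trees, called $q$-yards, each with $\mathcal O(q)$ vertices and a $(q,q,q)$-tripod. Every stub of an open corridor lies, together with its junction, in one of them.*

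*Proof.* Let $x$ be the junction of such a stub. We first find a $(q,q,q)$-tripod of $H_q$ within distance $2q$ of $x$.

If some junction has distance greater than $q$ from $x$ in $H$, 3-connectivity gives three internally disjoint paths from $x$ to it. Their first $q$ inner vertices lie in $H_q$ and form the arms. Otherwise, shortest paths from $x$ to the ends of the closed corridor have at most $q$ edges and thus lie in $H_q$. The closed corridor is a longest one, so it has two stubs. They form a tripod with the stub at $x$.

Take a maximal vertex-disjoint subfamily of these tripods and a spanning tree of each. Grow these trees into a forest by simultaneous breadth-first search in $H_q$. By maximality, each junction $x$ above is within distance $2q$ of the tripod of its tree. Two such junctions in one tree thus have tree distance at most $7q$. A tripod that meets a stub contains its junction, so a stub lies in the same tree as its junction.

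Consider one tree and its stubs of open corridors. If there are at most two, keep the tripod, these stubs, and the paths to them. This is a yard.

Otherwise, remove these stubs and weight each vertex by the number removed at it. Apply Observation 10 with $w=3$. In each part, keep the minimal subtree connecting the vertices of positive weight, and reattach their stubs. Each part has at least three and at most $\mathcal O(1)$ stubs. It therefore contains a tripod and has $\mathcal O(q)$ vertices. ∎

Call a corridor *long* if $\ell_e\ge8\rho$, that is, if it is cut in $H_{4\rho}$.

**Lemma 13.** *The graph $H_{4\rho}$ can be partitioned into connected cells of size $\mathcal O(\rho)$, with each stub in the cell of its junction. Each cell, together with at most one extra vertex of $H_{4\rho}$ adjacent to it, contains a $(\rho,\rho,1)$-tripod.*

*Proof.* A component with fewer than $K\rho$ vertices becomes one cell. It does not contain all junctions, so at least three corridors leave it. It therefore has three stubs and contains the required tripod.

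In any other component, add the size of each stub to the unit weight of its junction. Apply Observation 10 with $w=K\rho$ to a spanning tree without the stubs, and then reattach them. Let $U$ be a resulting cell.

Applying Observation 10 with unit weights and $w=9\rho$ splits $U$ into at least three connected parts. Some part $B$ is adjacent to two others, $A$ and $A'$. Let $Q$ be a shortest path in $B$ from a neighbor of $A$ to a neighbor of $A'$. We claim that some vertex $c$ of $Q$ has a neighbor $p\notin A\cup Q\cup A'$.

If $Q$ does not cover $B$, this follows from the connectivity of $B$. Otherwise $Q$ has at least $8\rho$ inner vertices. A path in $H_{4\rho}$ has fewer than $8\rho$ consecutive non-junctions, so some inner vertex $c$ is a junction. It has a third neighbor $p$, which lies outside $A\cup Q\cup A'$ because $Q$ is shortest.

The three arms at $c$ come from $A$ with the part of $Q$ before $c$, from $A'$ with the part after $c$, and from $p$. ∎

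### 4.4 Cars and Lifts

A *berth* is a set of $\rho$ vertices. Each cell gets two berths, its *platforms* 1 and 2. If the cell has a stub, they occupy the first $2\rho$ vertices of one stub. Otherwise they are arbitrary disjoint subsets of the cell.

Each long open corridor $e$ gets a *lift*. Put $q_j=2^{j+1}\rho$, and let $J=J(e)$ be the largest $j$ with $2q_j\le\min(\ell_e,8\rho T)$. Then
$$1\le J\le L,\qquad 2^J\le2T,\qquad 2^{J+1}\le\ell_e.\tag{1}$$
At each end, skip $2\rho$ inner vertices and lay out $2^J$ consecutive berths, numbered from 0. Berth 0 lies in the cell of the junction at that end. For $1\le j\le J$, the first $2^j$ berths lie in a stub of $H_{q_j}$. All berths are disjoint.

Call $e$ *passable* if $\ell_e\le8\rho T$. By the choice of $J$, we have $\ell_e<4q_J$ if $e$ is passable and $q_J>2\rho T$ otherwise.

Tokens move in *work areas* of three kinds, each with a scale $q\ge\rho$:

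1. one cell or two cells adjacent in $H_{4\rho}$, with the extra vertex of one of them, where $q=\rho$;
2. a $q$-yard, where $q=q_j$ for some $j$;
3. a passable corridor with the $q$-yards at its two ends, where $q=q_J$.

A work area is connected and has between $2q$ and $\kappa q$ vertices, for an integer $\kappa$ that depends on $\Delta$ but not on $\gamma$. Set $d=\Delta^{4\kappa+1}$ and $\gamma=2d+1$.

We use the following result of Graf and Haxell (2020, Corollary 5). For fixed $d$, if a graph of maximum degree at most $d$ is partitioned into classes of at least $2d+1$ vertices, then an independent set with one vertex from each class can be found in polynomial time. Split each berth into $L$ classes of size $\gamma$, and join berth vertices whose distance in $H$ is at most $4\kappa$. We obtain $L$ *slots* in each berth, with all slots more than $4\kappa$ apart.

Inside a work area, the balls of radius $2\kappa$ around its slots are disjoint, and each has at least $2\kappa$ vertices. Thus a work area of scale $q$ contains at most $q/2$ slots. Put a token on every slot. Every operation below ends with the tokens on the slots. Hence Lemma 9(b) applies in areas of the first kind, and Lemma 9(a) applies in the others.

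The $L$ tokens in a berth form a *car*. A lift car in berth 0 is *docked*. The cars operate in *rounds* $t=1,2,\dots$, each of which begins with two *stages*. In each stage, Lemma 9(b) is run once in every work area of the first kind. An idle step separates consecutive stages.

After the two stages of round $t$, let $2^i$ be the largest power of two dividing $t$. Each lift acts as follows and returns all other tokens to their places.

- If $i<J$, then at each end it exchanges the cars in berths $0,\dots,2^i-1$ with those in berths $2^i,\dots,2^{i+1}-1$. It uses the $q_{i+1}$-yard at that end.
- If $i\ge J$, an *epoch* of the lift ends, and it performs a *sweep* from each end. If the corridor is passable, it then exchanges the $2^J$ cars at one end with those at the other, in its work area of the third kind.

To define a sweep from end $x$, put $q=q_J$. Let $Y$ be the work area of the third kind if $e$ is passable, and the $q$-yard at $x$ otherwise. That yard without the stubs of $e$ is a tree with more than $q$ vertices. Use Lemma 9(a) to place all tokens of $Y$ on a stack in this tree, rooted at $x$. Pop them into $e$, one per step, and advance them as a convoy. Stop when the first token reaches the last inner vertex of $e$ if $e$ is passable, and the tip of the stub otherwise. Then reverse all these moves.

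**Lemma 14.**

*(a) Every lift car is docked in exactly one round of each epoch. Consecutive dockings are at opposite ends if the corridor is passable and at the same end otherwise.*

*(b) In the sweeps between two consecutive dockings, every token of the car visits every inner vertex that is at most $2T$ edges along the corridor from the end of either docking.*

*(c) The first $R$ rounds can be executed in $\mathcal O(L^3R)$ steps.*

*Proof.* (a) By induction on $j\le J$, the first $2^j$ rounds of an epoch dock each car of the first $2^j$ berths once, and the exchanges between these rounds affect only these berths. For the inductive step, the exchange after round $2^j$ of the epoch brings in the next $2^j$ cars, and the same pattern repeats. Cars change ends only between epochs.

(b) A convoy has at most $q/2$ tokens, so each token visits all but at most the last $q/2$ vertices of the swept path. In a passable corridor, the two sweeps cover all inner vertices because $\ell_e\ge2q$. Otherwise a sweep covers the first $q/2>\rho T\ge2T$ inner vertices.

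(c) Each cell has $\mathcal O(L)$ adjacent cells, so each vertex lies in $\mathcal O(L)$ work areas of the first kind. If two such areas intersect, they share a cell or one contains the extra vertex of the other. Any $N$ of them thus form $\mathcal O(LN)$ intersecting pairs. Greedy coloring in degeneracy order splits them into $\mathcal O(L)$ classes of disjoint areas. Each class runs in parallel in $\mathcal O(L^2)$ steps, so a stage takes $\mathcal O(L^3)$ steps.

We run the lift operations one scale at a time. A yard contains $\mathcal O(1)$ stubs, and the middle parts of cut corridors lie in no yard. Each operation therefore meets $\mathcal O(1)$ others of its scale, so scale $q_j$ takes $\mathcal O(q_jL)=\mathcal O(2^jL^2)$ steps. Round $t$ uses only scales with $j\le\min(i+1,L)$. Scale $q_j$ is thus used in at most $R/2^{j-1}$ rounds. Summing over $j\le L$ gives $\mathcal O(L^3R)$. ∎

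### 4.5 Sessions and Itineraries

The timetable is a sequence of *sessions* in disjoint time intervals. Each session belongs to one recursion depth and runs in the regions of that depth in parallel. An agent that meets its goal earlier than planned simply leaves, which cannot cause a collision.

**Forest Sessions.** The *feeder forest* of a large region is a breadth-first forest of the region whose roots are the vertices of its core. We give each region a list of $\mathcal O(L)$ forests:

- A small region gets a breadth-first spanning tree rooted at each vertex of $Z$.
- A large region gets its feeder forest and a breadth-first spanning tree rooted at each end of the closed corridor.

Decompose each tree recursively at centroids. This gives $\mathcal O(L)$ levels of disjoint subtrees, and every path in the tree contains the centroid of a subtree in which it lies. There is one session for each list position, level, and index $j\in\{0,\dots,\Delta\}$. In each subtree, the $j$-th branch at the centroid, if there is one, is used away from the centroid. All other branches are used toward it.

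A seat is a time step at the centroid, and a trip consists of $L$ consecutive seats. Each centroid offers $W$ disjoint trips, where $W$ is a sufficiently large constant multiple of $T$. A single trip is an itinerary for a start and goal if their tree path lies in the subtree, contains the centroid, respects the directions, and has at most $2T$ edges. The agent follows this path without waiting and is at the centroid at the time of its seat.

Two agents at the same vertex at the same time would be at the centroid together, and no edge is used in both directions. Different seats therefore give collision-free paths. With $2T$ steps of padding on each side, a session takes $\mathcal O(LT)$ steps.

**Core Sessions.** Give each vertex a binary word of length $8L$ so that any two words differ in at least $2L$ positions. A greedy choice works because, by Hoeffding's inequality, each word excludes at most a fraction $e^{-L}<1/n$ of all words.

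There is one core session for each position and bit value. A feeder tree is *inbound* if the word of its root has this value at this position, and *outbound* otherwise. For distinct roots $u$ and $v$, at least $2L$ sessions make the tree of $u$ inbound and the tree of $v$ outbound.

A core session runs $W+11T$ rounds, with $T$ steps of padding on each side. Its trips are the following periods in the life of a car, including their first and last stages:

- for platform 1, from stage 1 to stage 2 of a round;
- for platform 2, from stage 2 of a round to stage 1 of the next;
- for a lift car, from stage 2 of one docking to stage 1 of its next docking.

The seats are the tokens of the car. A trip *connects* to another if its last stage is the first stage of the other and the two cars are then in the same cell or in adjacent cells. A platform trip *calls at* every vertex of its cell. A lift trip calls at the vertices given by Lemma 14(b).

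Let $s$ and $g$ have depth at most $T$ in an inbound tree with root $u$ and an outbound tree with root $v$, respectively. An itinerary is a sequence of connecting trips, at least one of them a platform trip, whose first trip calls at $u$ and whose last trip calls at $v$.

The agent walks from $s$ to $u$ without waiting, timed to reach $u$ when the token of its first seat is there. This happens in the first stage of a platform trip or in a sweep of a lift trip. The agent then moves with that token. It steps to the token of its next seat when the two stand still on adjacent vertices, as Lemma 9(b) guarantees. When its last token visits $v$, in the last stage or a sweep, it walks to $g$ without waiting.

These paths are collision-free if they share no seat. Different trips of one car are disjoint in time, so agents in the core are always on different tokens. They make only token moves, except when stepping between two stationary tokens that they both hold. Feeder edges are used in one direction only. Two agents at the same feeder vertex at the same time would be at its root together.

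### 4.6 Serving Light Sets

**Lemma 15.** *For a suitable $W=\mathcal O(T)$, these sessions serve every $T$-light set.*

*Proof.* Assign each agent to the region that contains its reference path and whose set $Z$ the path meets. In a large region, its start $s$ and goal $g$ have depth at most $T$ in the feeder forest. Let $u$ and $v$ be their roots.

*Agents that use forests.* If the reference path meets the root of a listed spanning tree, the agent uses that tree. This covers all agents in small regions. Otherwise, if $u=v$, it uses that feeder tree. In both cases its tree path has at most $2T$ edges.

A spanning tree receives at most $\Delta T$ agents. For a feeder tree with root $u$, the first junction on the reference path is either $u$ or a neighbor of a component $S$ of $X-Z$ with $u\in S\cup N(S)$. There are at most $2\Delta+1$ such junctions, so this tree also receives $\mathcal O(T)$ agents. Each agent picks uniformly among the $W$ trips of a suitable centroid and session. The expected use of each trip is $\mathcal O(T/W)$.

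*Walks for the remaining agents.* Now $u\ne v$, and the reference path avoids both ends of the closed corridor. Let $z$ and $z'$ be its first and last junctions. Between them, replace each passage through a component of $X-Z$ by the corresponding corridor. This does not increase the length.

If $u\ne z$, then $s$ lies in a component $S$ whose corridor contains $u$ and ends at $z$. The walk from $u$ through $s$ to $z$ has at most $2T$ edges and all inner vertices in $S$. The corridor is a shortest path through $S$, so its segment from $u$ to $z$ also has at most $2T$ edges. Prepend this segment, and similarly append a segment from $z'$ to $v$.

We obtain a walk in $H$ with at most $5T$ edges. Every long corridor that it crosses completely is passable. It uses only corridors with an end on the reference path, so these corridors are open. It visits each vertex at most three times. Consequently, each vertex of $H$ occurs $\mathcal O(T)$ times in all these walks together, and the vertices of one cell occur $\mathcal O(LT)$ times.

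*Random itineraries.* Let $w_1,\dots,w_p$ be the walk with the inner vertices of long corridors omitted. Choose uniformly a session in which the tree of $u$ is inbound and the tree of $v$ is outbound. Independently choose a round $t_1$ uniformly from $2T+1,\dots,2T+W$. For each $j$, the agent takes platform 1 of the cell of $w_j$ in round $t_j$, where the rounds and the remaining trips are as follows.

- If $w_j$ and $w_{j+1}$ are consecutive on the walk, it continues on platform 2 of the cell of $w_{j+1}$, and $t_{j+1}=t_j+1$.
- If the walk crosses a long corridor between them, it takes that corridor's car docked at $w_j$ in round $t_j$. Then $t_{j+1}$ is the round of the car's next docking.
- If $u$ is inside a long corridor, it begins with that corridor's trip that ends at $w_1$ in round $t_1$. This trip exists because $t_1>2T\ge2^J$.
- If $v$ is inside a long corridor, it ends with that corridor's trip that leaves $w_p$ in round $t_p$.

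By Lemma 14(a) and (b), this is an itinerary. By (1), a crossing takes fewer rounds than the corridor has edges, and a final lift trip takes fewer than $4T$ rounds. The itinerary thus ends by round $W+11T$.

By Lemma 14(a), each map $t_1\mapsto t_j$ is injective. A given position in an agent's itinerary therefore uses a given trip with probability at most $1/(2LW)$. A trip can be used only at positions next to an occurrence $w_j$ in its cell or, for a lift trip, at an end of its corridor. There are $\mathcal O(LT)$ such positions over all agents.

The expected use of every trip is again $\mathcal O(T/W)$. It is at most 1 if $W/T$ is a sufficiently large constant. ∎

*Proof of Theorem 4.* Each depth has $\mathcal O(L^2)$ forest sessions of $\mathcal O(LT)$ steps. It also has $16L$ core sessions, each of $\mathcal O(L^3T)$ steps by Lemma 14(c). The $\mathcal O(L)$ depths thus take $\mathcal O(L^5T)$ steps, and Lemma 15 shows that every $T$-light set is served.

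A trip is identified by the vertex and time at which its first seat begins, so there are at most $nD$ trips. Every step of the construction takes polynomial time when $L=\mathcal O(\log n)$. A cheapest itinerary is found by a shortest-path computation in the acyclic graph of connecting trips of each session. ∎

## 5 Competitive Ratio Lower Bounds

### 5.1 Algorithms in PLAN-NEW

Logarithmic lower bounds are known for the congestion of online routing on grids (Maggs et al. 1997; Bartal and Leonardi 1999). We use their idea of nested subgrids, arranged so that the offline solution is collision-free.

**Theorem 16.** *Let $k\ge2$. On the obstacle-free 4-neighbor grid with side $2^k-1$, every algorithm in PLAN-NEW, even a randomized one, has competitive ratio at least $(k-1)/32=\Omega(\log n)$ for makespan.*

*Proof.* Fix an integer $M$, choose a vertex $v$ uniformly at random, and let $Q_0$ be the whole grid. At time $i=0,\dots,k-2$, the square $Q_i$ has side $4h-1$, where $h=2^{k-i-2}$. In coordinates centered on $Q_i$, release $M$ agents from $(0,y)$ to $(0,-y)$ for each $y=1,\dots,h$. If $v$ lies on the central row or column, end the input. Otherwise, let $Q_{i+1}$ be the quadrant that contains $v$ after this row and column are removed.

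Offline, route the agents from $(0,y)$ along the straight segments through $(-y,y)$ and $(-y,-y)$, or along their mirror images. For each $i$, choose a side that avoids $Q_{i+1}$. All these lanes are vertex-disjoint and have at most $2^k$ edges. Starting one agent per step on each lane gives makespan at most $M+k+2^k$.

Online, an agent from $(0,y)$ occupies a vertex at each distance $0,\dots,y-1$ from its start before it arrives. These vertices lie in $Q_i$. The agents released at time $i$ thus give at least $Mh^2/2=M4^{k-i}/32$ pairs of an agent and a vertex of $Q_i$ that it occupies.

Fix the random bits of the algorithm. The paths of these agents are chosen at time $i$, so they depend on $v$ only through $Q_i$. There are $4^i$ possible squares $Q_i$ and fewer than $4^k$ vertices. The expected number of these agents that occupy $v$ is therefore at least
$$\frac{4^i}{4^k}\cdot\frac{M4^{k-i}}{32}=\frac M{32}.$$
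Different agents occupy $v$ at different times, so the expected makespan is at least $(k-1)M/32$. Letting $M\to\infty$ proves the theorem. ∎

### 5.2 Comparison with PLAN-ALL

No such bound holds with rerouting. The SMARTSTART rule of Ascheuer, Krumke, and Rambau (2000) for online dial-a-ride carries over directly.

**Observation 17.** *On every graph, an algorithm in PLAN-ALL that uses an optimal offline solver is 2-competitive for makespan.*

*Reason.* Let $U$ be the set of waiting agents, and let $\mu(U)$ be its optimal makespan with all release times zero. At any time $t$ when no batch is running, $U\neq\emptyset$, and $\mu(U)\le t$, start $U$ as a batch with an optimal plan. At each release time, announce the paths that this rule gives if no more agents appear.

Let the last batch $U$ start at time $t$. Suppose first that the previous batch, started at time $t'$, ends at $t$. Then $t\le2t'$. All agents of $U$ are released after $t'$, so $\mathit{OPT}\ge t'+\mu(U)$, and $t+\mu(U)\le2\,\mathit{OPT}$.

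Otherwise, an agent is released at $t$ or $\mu(U)=t$. In both cases $\mathit{OPT}\ge t$, and the makespan is at most $2t$. ∎

## 6 Conclusions

For makespan on bounded-degree graphs, the best competitive ratio without rerouting lies between $\Omega(\log n)$ and $\mathcal O(\log^5n)$. This holds whether new agents are planned together or one at a time. Requiring rationality raises the ratio to $\Omega(n)$, and allowing rerouting with unlimited computation lowers it to a constant.

The exact power of $\log n$ remains open, as does the case of unbounded degree. Our results do not bound the flowtime ratio when release times differ, because the operations in long corridors can delay short journeys. It would be useful to know whether a timetable with polylogarithmic speed can also control flowtime.

## Appendix: Proof of Lemma 9

Extend the tripod to a spanning tree of $Y$, rooted at its center $c$, in which the arms lie in different branches $B_1,B_2,B_3$. We have $|B_1|,|B_2|\ge k$.

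We first gather all tokens on a stack in $B_1$ in $\mathcal O(|Y|)$ steps. To empty some branches and $c$ into another branch, number their tokens $0,1,\dots$ in nondecreasing order of depth. Token $j$ waits $2j$ steps, walks to $c$, and is pushed in the next step. Once a token moves, it is shallower than all later tokens. The tokens also reach $c$ at least two steps apart, so there are no collisions. In this way, empty $B_1$ and $c$ into $B_2$, and then empty all other branches into $B_1$.

(a) Gathering from the target placement determines a desired order of the stack. Produce this order by binary radix sort, least significant bit first. Each pass pops the tokens of $B_1$ onto $B_2$ or $B_3$ according to one bit and then moves them back. A pass is stable and takes $\mathcal O(k)$ steps. Finally, reverse the gathering from the target placement.

(b) After gathering, do the following for each token $a$.

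1. Move the tokens above $a$ to $B_2$, move $a$ to the root $p$ of $B_3$, and move the others back to $B_1$.
2. Let $a$ tour all vertices outside $B_1$ and return to $p$.
3. Move the other tokens one by one to $B_2$, each pausing for one step at $c$, which is adjacent to $p$.
4. Let $a$ tour all vertices outside $B_2$ and return to $p$.
5. Reverse all these moves.

This takes $\mathcal O(|Y|)$ steps per token. At the end, reverse the gathering. ∎
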